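# Global Optimality and Hidden Convexity in Value-at-Risk Constrained Programs with Log-Concave Risks: A One-Dimensional Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider programs with one value-at-risk (VaR) constraint at a confidence level of at least 50%. The loss is convex in the decision and affine in a log-concave random vector, which need not be symmetric or have independent components. Such programs can be nonconvex. We show that global optimality can nevertheless be certified from the density of a single scalar loss. If, at a Karush–Kuhn–Tucker point, the loss density at the VaR is at most 30% of its peak, then the point is a global optimum. The condition does not involve the dimension or any other decision, and 30% cannot be raised above $1/e\approx36.8\%$. We also prove that VaR is convex on every convex set of portfolios on which the same density ratio is at most $3/e^2\approx40.6\%$, and that this constant is optimal. Consequently, the 99% VaR is convex for every log-concave model with an independent Gaussian component that accounts for 2.56% of the variance in every direction. The density condition can be verified by Monte Carlo with a sample size that does not depend on the dimension.

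*Keywords:* value-at-risk; chance constraints; global optimality; log-concavity; Monte Carlo

## 1. Introduction

Banks, insurers, and engineers commonly express a risk limit as a bound on a quantile. For a loss $L$, write $\mathrm{VaR}_{1-\alpha}(L)=\inf\{t:\Pr\{L\le t\}\ge1-\alpha\}$. A decision subject to such a limit solves

$$\underset{x\in X}{\text{minimize}}\ \ h(x)\qquad\text{subject to}\qquad \varphi(x):=\mathrm{VaR}_{1-\alpha}(c(x,\xi))\le0. \tag{1}$$

Even when $X$, $h$, and $c(\cdot,\xi)$ are convex, $\varphi$ need not be (Artzner et al. 1999).

Many algorithms therefore approach the feasible set from inside. The standard starting point is the conditional value-at-risk (CVaR) approximation (Rockafellar and Uryasev 2000, Nemirovski and Shapiro 2006). It can be improved by sequential convex approximation (Hong et al. 2011, 2014), by bisection (Jiang and Xie 2022), or by rescaling scenarios (Chen and Jiang 2026). These methods give good feasible points, but in general they do not show that a point is optimal.

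Our starting point is Hong et al. (2014), who make two observations that their theory leaves unexplained. First, problem (1) is often convex without the modeler knowing it. Second, their local procedure tends to end at a global optimum. We ask when these things happen and how one can tell.

The classical answers rely on symmetry. For $\alpha\le1/2$, the VaR of a linear portfolio is convex under normal and elliptical laws (Kataoka 1963, Henrion 2007). The same holds under centrally symmetric log-concave laws (Meyer and Reisner 1991, Lagoa et al. 2005) and certain symmetric heavy-tailed laws (Bobkov 2010). Other results give convexity or subadditivity at sufficiently high confidence levels (Leichtweiß 1986, Henrion and Strugarek 2008, Daníelsson et al. 2013, Laguel et al. 2022, Zhang and Lisser 2026). These need a special structure or family, or a level that depends on the joint distribution. To our knowledge, there has been no dimension-free criterion, for either convexity or global optimality, that applies to general skewed and dependent log-concave risks.

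We give both criteria in terms of one number. For a loss $L$ with density $f$, define the *density ratio*

$$D_\alpha(L)=\frac{f(\mathrm{VaR}_{1-\alpha}(L))}{\max f}.$$

For log-concave $\xi$, a loss that is affine in $\xi$, and $\alpha\le1/2$, our contributions are as follows.

1. A Karush–Kuhn–Tucker (KKT) point whose own loss has $D_\alpha\le0.3$ is globally optimal, even if the program is nonconvex elsewhere. The best possible constant lies between $0.3$ and $1/e$.
2. VaR is convex on any convex set of portfolios on which $D_\alpha\le3/e^2$. This constant is optimal.
3. We identify broad classes of models that meet these conditions, and we give a finite-sample test for the first one.

Section 2 states the assumptions and shows how convexity can fail. Section 3 presents the main results. Section 4 gives the Monte Carlo test, §5 illustrates the thresholds, and §6 concludes. Proofs are in the appendix.

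## 2. Nonconvexity of Value-at-Risk

We use two assumptions.

**Assumption 1.** The vector $\xi\in\mathbb R^k$ has a log-concave density with support $\Xi$, and $0<\alpha\le1/2$.

**Assumption 2.** The set $X\subset\mathbb R^d$ is convex, and $h$ is convex and differentiable. The loss is $c(x,\xi)=a(x)^T\xi+b(x)$, where $a$ and $b$ are continuously differentiable on $\mathbb R^d$. For every $\xi\in\Xi$, $c(\cdot,\xi)$ is convex on $X$.

Log-concave densities are always taken upper semicontinuous.

### 2.1. The VaR Scenario

Put $V(a)=\mathrm{VaR}_{1-\alpha}(a^T\xi)$, so that $\varphi(x)=V(a(x))+b(x)$. For $a\ne0$, define the *VaR scenario*

$$z(a)=E[\xi\mid a^T\xi=V(a)]\in\Xi .$$

It is the centroid of the density on a hyperplane, and it is the gradient of $V$ (Gouriéroux et al. 2000, Hong 2009). Clearly $V(a)=a^Tz(a)$. We ask whether this gradient is a global subgradient, that is, whether

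$$V(a')\ge a'^Tz(a)\qquad\text{for all }a'\in\mathbb R^k. \tag{2}$$

In geometric terms, (2) says that $z(a)$ has halfspace depth $\alpha$, so that it lies in the floating body of $\xi$ (see Nagy et al. 2019).

### 2.2. Failure of Convexity: An Example

Let $\xi=(E_1,E_2)$ consist of independent standard exponentials. For $a=(1+r,1-r)$ with $r$ small, and $q>0$,

$$\Pr\{a^T\xi>q\}=\frac{(1+r)e^{-q/(1+r)}-(1-r)e^{-q/(1-r)}}{2r}=e^{-q}\Big[1+q+\frac{q^2(q-3)}6r^2+O(r^4)\Big]. \tag{3}$$

The change of sign at $q=3$ is classical (see Bock et al. 1987). Take $2\le q<3$ and $\alpha=(1+q)e^{-q}$. Then equal weights are a strict local *maximum* of VaR along this line. Their density ratio is $qe^{1-q}$, which decreases to $3/e^2$ as $q\uparrow3$.

Next take $a=(1,0)$ and $1/e<\alpha\le1/2$. Then $D_\alpha=\alpha$ and $z(a)=(\log(1/\alpha),1)$. Inequality (2) fails at $a'=(0,1)$.

In both cases the loss density is still high at the VaR. We show next that every failure has this feature.

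## 3. A One-Dimensional Test

Both main theorems rest on planar inequalities. For a log-concave density $\rho(t,y)$ of a pair $(S,Y)$, put

$$f(t)=\int\rho(t,y)\,dy,\qquad f_\pm(t)=\int_{\pm y>0}\rho(t,y)\,dy,\qquad g(t)=\min_m\int(y-m)^2\rho(t,y)\,dy .$$

### 3.1. Global Optimality

**Proposition 1.** *Suppose that $\int y\rho(0,y)\,dy=0$ and $\Pr\{Y>0\}<\Pr\{S>0\}$. Then $f_-(t)\le ef(0)$ for every $t<0$.*

If $f$ rises well above $ef(0)$ to the left of zero, Proposition 1 forces much of that mass into $\{Y>0\}$. This contradicts the assumption that $\{Y>0\}$ is the less likely event, and it leads to our main result.

**Theorem 1.** *Suppose that Assumption 1 holds. Let $a\neq0$, let $f$ be the density of $a^T\xi$, and let $q=V(a)$. Then (2) holds under either of the following conditions:*

(a) $D_\alpha(a^T\xi)\le0.3$;

(b) $\int[f(t)-ef(q)]^+dt\ge\alpha$.

By §2.2, the constant in (a) cannot exceed $1/e$. Condition (b) admits density ratios close to $1/e$ when $\alpha$ is small.

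A feasible $\bar x$ is a *KKT point* of (1) if, for some $\mu\ge0$, we have $\mu\varphi(\bar x)=0$ and $(\nabla h(\bar x)+\mu\nabla\varphi(\bar x))^T(x-\bar x)\ge0$ for all $x\in X$.

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold, that $\bar x\in X$, and that $a(\bar x)\ne0$ satisfies (a) or (b). Put $\bar z=z(a(\bar x))$.*

1. *The convex program $\min\{h(x):x\in X,\ c(x,\bar z)\le0\}$ is a relaxation of (1).*
2. *If $\bar x$ is a KKT point of (1), then it is a global optimum of (1).*

Part 1 does not require stationarity. It applies to any iterate of the procedure of Hong et al. (2014) that satisfies (a) or (b). That iterate gives an upper bound on the optimal value, and its VaR scenario gives a lower bound.

**Remark 1.** If $a=a_1+\dots+a_m$, then summing (2) gives $V(a)\le\sum_iV(a_i)$. Thus VaR is subadditive over *every* decomposition of a portfolio whose total loss satisfies (a) or (b). Moreover, the Euler allocation $a_i^Tz(a)$ never exceeds the stand-alone VaR $V(a_i)$. This is the no-undercut property of Denault (2001).

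### 3.2. Convexity

The second derivative of CVaR is given by $g$, so convexity of VaR depends on whether $g$ decreases.

**Proposition 2.** *If $t_0<t_1<t_2$ and $f(t_1)<3e^{-2}f(t_0)$, then $g(t_2)\le g(t_1)$.*

**Theorem 2.** *Suppose that Assumption 1 holds, and let $U\subset\mathbb R^k$ be convex. If $D_\alpha(a^T\xi)\le3/e^2$ for every nonzero $a\in U$, then $V$ is convex on $U$. For each $\alpha\le4e^{-3}\approx0.199$, the statement is false with any larger constant, already for $k=2$.*

### 3.3. Models That Pass the Test

A small amount of smoothness gives convexity everywhere.

**Corollary 2.** *Let $\xi$ have covariance matrix $\Sigma$ and a positive density $e^{-W}$. Suppose that, for some $s\in(0,1]$, both $W(y)$ and $y^T\Sigma^{-1}y/(2s^2)-W(y)$ are convex. Then $V$ is convex on $\mathbb R^k$ for every $\alpha\le s/16$. If Assumption 2 also holds, (1) is a convex program.*

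The hypothesis holds when $\xi$ is the sum of an arbitrary log-concave vector and an independent Gaussian vector with covariance at least $s^2\Sigma$. For $\alpha=0.01$ it suffices that $s^2=0.0256$. For $\alpha=0.001$ it suffices that $s^2=0.000256$.

Without smoothness, the certificate still applies to any portfolio whose loss is roughly normal.

**Corollary 3.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Suppose that Assumption 1 holds, that $\alpha\le0.06$, and that the distribution function of the standardized loss $a^T\xi$ is uniformly within $\varepsilon_0$ of the standard normal one. Then (a) holds.*

For independent log-concave risks, the Berry–Esseen theorem now shows that every KKT point is globally optimal if no single risk carries more than a small absolute share of its variance. For arbitrary isotropic log-concave $\xi$, the hypothesis holds outside a set of directions whose measure tends to zero as $k\to\infty$ (Klartag 2007). In both cases approximate normality yields exact optimality.

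**Remark 2.** Suppose that $\xi=Z/T$, where $(Z,T)$ has a log-concave density and $T>0$. The constraint in (1) is then equivalent to $\mathrm{VaR}_{1-\alpha}(a(x)^TZ+b(x)T)\le0$. Our results apply with the density ratio of this rescaled loss. This covers multivariate skew-$t$ models with at least one degree of freedom.

## 4. Monte Carlo Verification

Condition (a) can be checked without estimating a density. Fix a decision with $a(x)\neq0$, simulate $n$ independent losses, and let $F_n$ be their empirical distribution function. Put $\varepsilon=\sqrt{\log(2/\delta)/(2n)}$. *Accept* if there are $t_1<t_2\le t_3<t_4$ with $F_n(t_4)+\varepsilon\le1-\alpha$ and

$$\frac{F_n(t_4)-F_n(t_3)+2\varepsilon}{t_4-t_3}\le0.3\,\frac{F_n(t_2)-F_n(t_1)-2\varepsilon}{t_2-t_1}.$$

**Proposition 3.** *Suppose that Assumptions 1 and 2 hold. If $D_\alpha>0.3$, the test accepts with probability at most $\delta$. If $D_\alpha<0.3$, it accepts with probability tending to one as $n\to\infty$.*

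The behavior of the test depends only on the law of the scalar loss. The test addresses only the density condition. The scenario $\bar z$ in Corollary 1 must be computed separately, for example by the method of Hong (2009), and any error in it carries over to the lower bound.

## 5. Illustration

Table 1 gives the largest $\alpha$, rounded down, at which each threshold is met for several loss shapes. The entries follow from the closed-form densities.

**Table 1. Risk levels covered**

| Shape of the loss | $D_\alpha\le0.3$ | $D_\alpha\le3/e^2$ |
|---|---|---|
| Exponential | 0.300 | 0.406 |
| Gamma with shape 2 | 0.142 | 0.199 |
| Right-skewed Gumbel | 0.117 | 0.163 |
| Normal | 0.060 | 0.089 |
| Left-skewed Gumbel | 0.032 | 0.049 |
| Uniform | none | none |

At the 99% level, only the uniform shape fails, because its density stays high up to the worst outcome. The conditions are sufficient but not necessary. For instance, they do not recover the known results for symmetric laws at all levels.

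## 6. Conclusion

For log-concave risks that enter the loss affinely, a nonglobal KKT point can occur only where the loss density at the VaR exceeds 30% of its peak. Convexity is governed by the same ratio, with the sharp threshold $3/e^2$. Both statements are free of the dimension and need no symmetry.

Several questions remain open. We have not determined the best constant in Theorem 1(a), and we conjecture that it is $1/e$. Our results do not cover joint chance constraints or the lognormal credit model of Hong et al. (2014). Finally, they certify a KKT point once it is found, but they do not assert that a given algorithm finds one.

## Appendix. Proofs

We use the following standard facts (Prékopa 1973, Lovász and Vempala 2007).

- Marginals of log-concave functions are log-concave. In particular, $f$, $f_\pm$, and the distribution functions below are log-concave.
- A log-concave density is continuous in the interior of its support and is bounded by $Ce^{-c|x|}$ for some $C,c>0$.
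- A log-concave law on $\mathbb R$ gives mass at least $1/e$ to each side of its mean.

### A.1. Localization

We first reduce both propositions to *log-affine* densities, meaning $e^{-\ell}$ on a compact convex set with $\ell$ affine. The method is the localization of Lovász and Simonovits (1993), in the form with several constraints due to Fradelizi and Guédon (2006). We include a proof because our functionals involve integrals over lines.

Fix a closed rectangle $Q$ and finitely many vertical lines. Let $\nu$ be area on $Q$ plus length on those lines. Let $\mathcal D$ be the set of log-concave probability densities that vanish outside $Q$.

Write $\rho_n\to\rho$ if the $\rho_n$ are uniformly bounded, $\limsup\rho_n\le\rho$ everywhere, and $\rho_n$ converges to $\rho$ off the boundary of the support of $\rho$. Then area integrals converge. Line integrals with bounded nonnegative weights are upper semicontinuous, by Fatou's lemma. Line integrals with bounded weights converge if the line meets the interior of the support of $\rho$.

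**Lemma 1.** *Let $\mathcal C\subset\mathcal D$, and let $\Omega:\mathcal C\to\mathbb R$ take a positive value. Assume the following.*

(i) *For each $\delta>0$ there is $c>0$ such that every $\rho\in\mathcal C$ with $\Omega(\rho)\ge\delta$ is at least $c$ on some triangle of area at least $c$.*

(ii) *If $\rho_n\in\mathcal C$, $\Omega(\rho_n)\ge\delta>0$, and $\rho_n\to\rho$, then $\rho\in\mathcal C$ and $\Omega(\rho)\ge\delta$.*

(iii) *For each $\rho\in\mathcal C$ with $\Omega(\rho)>0$ there is a map $T(r)=\int\psi\, r\,d\nu\in\mathbb R^2$, with $\psi$ bounded and $T(\rho)=0$, that has the following property. If $\rho=\lambda\rho'+(1-\lambda)\rho''$ $\nu$-a.e., where $0<\lambda<1$, $\rho',\rho''\in\mathcal D$, and $T(\rho')=0$, then $\rho',\rho''\in\mathcal C$ and $\Omega(\rho)=\lambda\Omega(\rho')+(1-\lambda)\Omega(\rho'')$.*

*Then $\Omega(\rho)>0$ for some log-affine $\rho\in\mathcal C$.*

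*Proof.* Suppose $\rho\ge c$ on a triangle $\Delta$ of area at least $c$. For any point $x$, we have $\rho\ge\sqrt{c\rho(x)}$ on $(\Delta+x)/2$. Hence $\rho\le16/c^3$.

Consider a sequence in $\mathcal C$ with $\Omega\ge\delta$. The convex functions $-\log\rho_n$ are uniformly bounded below. Along a subsequence, they are uniformly bounded above on triangles that converge to a nondegenerate triangle. By compactness of epi-convergence (Rockafellar and Wets 1998, Theorems 7.6 and 7.17), a further subsequence satisfies $\rho_n\to\rho\in\mathcal D$.

By (ii), $\Omega$ attains its maximum, and among the maximizers there is one, $\rho$, with the largest $\int\rho^2$.

Choose $x_0$ in the interior of the support of $\rho$ and off the vertical lines. For $p$ in the closed unit disk, define

$$r_p(x)=\min\Big\{\rho(x),\ \tfrac12\rho(x_0)e^{-p^T(x-x_0)/(1-|p|)}\Big\}\quad(|p|<1),$$

and $r_p=\rho\,1\{p^T(x-x_0)\le0\}$ for $|p|=1$.

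Both $r_p$ and $\rho-r_p$ have positive mass and are log-concave. For the difference, write $(e^{-W}-e^{-\ell})^+=e^{-W}(1-e^{W-\ell})^+$, and note that $\log(1-e^u)$ is concave and decreasing.

By dominated convergence, $p\mapsto T(r_p)$ is continuous. It is odd on the unit circle because $T(\rho)=0$. By the Borsuk–Ulam theorem, it has a zero $p$.

Normalize $r_p$ and $\rho-r_p$ to obtain $\rho'$ and $\rho''$, taking upper semicontinuous versions. By (iii), both are maximizers. Strict convexity of $\int\rho^2$ forces $\rho'=\rho''=\rho$ a.e. Thus $|p|<1$ and $r_p$ is proportional to $\rho$. Evaluating at $x_0$ gives $r_p=\rho/2$, so $\rho$ is log-affine. ∎

### A.2. Two Lemmas on Exponential Densities

For $v>0$, put

$$\Lambda=\coth v-1/v,\qquad w_1=v(1-\Lambda),\qquad w_2=v(1+\Lambda).$$

The intervals on which the weight $e^{-w}$ has mean zero are exactly the intervals $[-w_1,w_2]$.

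**Lemma 2.** *For all $\sigma>0$,* $\ e^{w_1(1+\sigma)}-e^{-w_2(1-\sigma)}\le e\,(e^{w_1}-e^{-w_2})$.

*Proof.* Put $x=v(1-\sigma\Lambda)$. If $x\le0$, the left side is nonpositive. Otherwise $0<x<v$, and we must show that

$$R:=(v-x)/\Lambda+\log(\sinh x/\sinh v)\le1.$$

*Case $v\le9/4$.* The maximum over $x$ occurs at $\tanh x=\Lambda$. With $u=v/\Lambda$, this gives

$$R\le\Big[u-\log u-1-\log\frac{\sinh v}v\Big]+\sum_{j\ge1}\frac{\Lambda^{2j}}{2j(2j+1)}.$$

Here $\Lambda<0.58$, so the sum is at most $\Lambda^2/(6(1-\Lambda^2))<0.085$.

The continued fraction for $\coth$ gives $3\le u\le3+v^2/5$. We may therefore replace $u$ by $3+v^2/5$ in the bracket. The bracket is then convex in $v^2$, because $\log(\sinh v/v)=\sum_j\log(1+v^2/(\pi j)^2)$. Its values at $v=0$ and $v=9/4$ are below $0.902$ and $0.889$. Hence $R<1$.

*Case $v\ge9/4$.* Replace $\Lambda$ by the smaller number $1-1/v$, and put $n=2v-2\ge5/2$. The maximum over $x$ now occurs at $e^{2x}=n+1$, so

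$$n(R-1)\le2-\log(n+1)-n\log(1+1/n)-n\log(1-e^{-n-2}).$$

The right side is at most $2-1.25-0.84+0.03<0$. ∎

Now give the positive quadrant the density $e^{-u_1-u_2}$, and fix $\zeta>0$. Call a line through $(\zeta,\zeta)$ *balanced* if $(\zeta,\zeta)$ is the centroid of the density on that line.

**Lemma 3.** *Suppose that a balanced line meets the quadrant in a bounded chord on which $u_1+u_2$ is not constant. Then its side away from the origin has the least probability among all halfplanes whose boundary passes through $(\zeta,\zeta)$.*

*Proof.* We first show that $1/w_1-1/w_2$ increases strictly with $w_2$. Differentiating $\int_{-w_1}^{w_2}we^{-w}dw=0$ gives

$$\frac{d}{dw_2}\Big(\frac1{w_1}-\frac1{w_2}\Big)=\frac{1-(w_2/w_1)^3e^{-2v}}{w_2^2}.$$

This is positive exactly when $\Lambda<\tanh(v/3)$. With $x=2v/3$, that inequality is $3x\cosh x<\sinh2x+\sinh x$. It follows by comparing power series, since $3(2j+1)\le2^{2j+1}+1$, strictly for $j\ge2$. Also, $1/w_1-1/w_2\to1$ as $v\to\infty$.

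Consider a bounded chord through $(\zeta,\zeta)$ on which $u_1+u_2-2\zeta$ ranges over $[-w_1',w_2']$, with $w_i'>0$. Its intercepts are $2\zeta-w_1'$ and $2\zeta+w_2'$. Since it passes through $(\zeta,\zeta)$,

$$1/w_1'-1/w_2'=1/\zeta. \tag{4}$$

By the monotonicity just proved, only one mean-zero pair $(w_1,w_2)$ satisfies (4), and $\zeta>1$.

An unbounded chord through $(\zeta,\zeta)$ starts at a point where $u_1+u_2\le\zeta$. The mean of $u_1+u_2$ on it is therefore at most $\zeta+1<2\zeta$, so it is not balanced. Thus there are exactly three balanced lines: the given line, its mirror image, and $u_1+u_2=2\zeta$.

As a halfplane rotates about $(\zeta,\zeta)$, the derivative of its probability is the difference between the first moments of its two boundary rays. A minimizing halfplane is therefore bounded by a balanced line.

Rotate from $u_1+u_2=2\zeta$ to the given line, so that $w_2'$ increases from $0$ to $w_2$. The side away from the origin loses mass along the ray ending at level $w_2'$ and gains mass along the other ray. By (4) and monotonicity, $w_1'$ is smaller than the value that would balance $w_2'$. The probability therefore decreases during the rotation.

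The given halfplane thus has probability at most $(1+2\zeta)e^{-2\zeta}<1/2$. It is the least among the six halfplanes bounded by balanced lines. ∎

### A.3. Proof of Proposition 1

Put

$$\Omega(\rho)=\int_{t>0,\,y<0}\rho-\int_{t<0,\,y>0}\rho .$$

By hypothesis, $\Omega>0$. Suppose that $f_-(t_0)>ef(0)$ for some $t_0<0$. Then $f(0)>0$ by log-concavity.

*Step 1: Reduction to a log-affine density.* Restrict $\rho$ to $[t_0,R]\times[-R,R]$ with $R$ large. Translate $y$ slightly so that the slice $t=0$ has mean $\eta>0$. Both strict inequalities persist. After rescaling and renormalizing, we have $t_0=-1$ and $Q=[-1,R]\times[-1,1]$. For some $\theta>0$, the density then belongs to

$$\mathcal C=\Big\{\rho\in\mathcal D:\ \int(y-\eta)\rho(0,y)\,dy=0,\quad f_-(-1)-ef(0)\ge\theta\Big\}.$$

We check the conditions of Lemma 1. Let $\rho\in\mathcal C$ satisfy $\Omega\ge\delta$, and put $c=\min\{\theta,\delta/R\}$. Then $f_-\ge c$ at $t=-1$ and at some $t>0$. On each of these two lines there is a point with $y\le0$ and $\rho\ge c$.

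Log-concavity gives $f(0)\ge c$. Since the slice has mean $\eta$, some point $(0,y)$ with $y\ge\eta/2$ has $\rho\ge\eta c/2$. The three points span a triangle of area at least $\eta/4$, which proves (i).

In a limit as in (ii), we still have $\Omega\ge\delta$ and $f_-(-1)\ge\theta$. The line $t=0$ therefore meets the interior of the limiting support, and (ii) follows.

For (iii), write $A(r)$ for the value of $f_-(-1)-ef(0)$ at $r$, and take

$$T(r)=\Big(\int(y-\eta)r(0,y)\,dy,\ \ A(r)-A(\rho)\int r\Big).$$

We may therefore assume that $\rho=e^{-\ell}$ on a compact convex set $K$. A small perturbation of $\ell$ ensures $\partial_y\ell\ne0$, while keeping the strict inequalities and a positive mean on the slice $t=0$. Move the origin of $y$ up to that mean. This can only increase $\Omega$ and $f_-(-1)$.

*Step 2: Reduction to a wedge.* Consider the segments $K\cap\{t=-1,\,y\le0\}$ and $K\cap\{t=0\}$. Draw a line through their lower endpoints and a line through their upper endpoints. Let $K'$ be the region above the first line and below the second.

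By convexity, $K'\subset K$ on $-1\le t\le0$, and $K\subset K'$ on $t\ge0$. Moreover, $K'\cap\{t<0,\,y>0\}$ lies in $t>-1$. Hence the weight $e^{-\ell}$ on $K'$ has $\Omega\in(0,\infty]$ and $f(-1)>ef(0)$.

In the coordinate $w=\ell(t,y)-\ell(0,0)$, the wedge is

$$-w_1+\gamma_1t\le w\le w_2+\gamma_2t,$$

with $w_1,w_2$ as in §A.2. The inequality $f(-1)>ef(0)$ becomes

$$e^{w_1+\gamma_1}-e^{-w_2+\gamma_2}>e\,(e^{w_1}-e^{-w_2}). \tag{5}$$

Increasing $\gamma_2$ shrinks the wedge for $t<0$ and enlarges it for $t>0$. It therefore preserves $\Omega>0$. We obtain a contradiction in each of two cases.

*Step 3: The case $\gamma_1>0$.* Put $\sigma=\gamma_1/w_1$. By (5) and Lemma 2, $\gamma_2<\sigma w_2$. Increase $\gamma_2$ to $\sigma w_2$, and set

$$u_1=\frac{w_2[w+w_1(1-\sigma t)]}{w_2-w_1},\qquad u_2=\frac{w_1[w_2(1+\sigma t)-w]}{w_2-w_1},\qquad\zeta=\frac{w_1w_2}{w_2-w_1}.$$

The wedge becomes the positive quadrant, the origin becomes $(\zeta,\zeta)$, and $u_1+u_2=w+2\zeta$. The line $t=0$ is balanced, and $\{t>0\}$ is its side away from the corner. By Lemma 3, $\{y>0\}$ has at least as much mass as $\{t>0\}$. Thus $\Omega\le0$, a contradiction.

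*Step 4: The case $\gamma_1\le0$.* Let $\Delta=w_1+w_2$, and let $L\Delta$ be the length in $w$ of the slice $t=-1$. Then $\gamma_2=\gamma_1-\Delta(L-1)$, and (5) reads

$$e^{\gamma_1}(1-e^{-L\Delta})>e\,(1-e^{-\Delta}).$$

This forces $L>1$. Since $1-e^{-L\Delta}\le L(1-e^{-\Delta})$, it also forces $L>e^{-\gamma_1}$. Furthermore, $1-e^{-\Delta}<e^{\gamma_1-1}$. Hence $\Delta<1$, and $\Delta/2\le1-e^{-\Delta}$ gives $\Delta e^{-\gamma_1}<1$.

Increase $\gamma_2$ until $L=e^{-\gamma_1}$. Using $L-1\le L\log L$, we get $\gamma_2\ge2\gamma_1$. Therefore

$$L^3e^\gamma\ge1\qquad\text{for all }\gamma\in[\gamma_2,\gamma_1].$$

Return to the coordinates $(t,y)$, and put $m(t)=1-(L-1)t$. The wedge is swept by the lines $y=um(t)+\kappa t$, where $u$ ranges over the slice $t=0$ and $m(t)>0$. The slice $t=-1$ still lies in $y\le0$. Hence $uL\le\kappa$ for every such $u$, and in particular $\kappa>0$.

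The mass element is $\rho(0,u)\,m(t)e^{-\gamma(u)t}\,du\,dt$, with $\gamma(u)\in[\gamma_2,\gamma_1]$. The function $m(t)^3e^{-\gamma(u)t}$ is log-concave in $t$, equals $1$ at $t=0$, and is at least $1$ at $t=-1$. It is therefore at least $1$ on $[-1,0]$ and at most $1$ for $t>0$. Replacing the mass element by $\rho(0,u)\,m(t)^{-2}du\,dt$ can thus only increase $\Omega$.

Substitute $s=t/m(t)$. The new mass element is $\rho(0,u)\,du\,ds$, and $y>0$ means $u+\kappa s>0$. Since $u/\kappa\le1/L$, the whole range $-u/\kappa<s<0$ lies in $t\ge-1$. Consequently

$$\Omega\le\frac1\kappa\int(u^--u^+)\rho(0,u)\,du=0,$$

a contradiction. ∎

### A.4. Proofs of Theorem 1 and Corollary 1

Let $F$ be the distribution function of $a^T\xi$. Since $f/F$ is nonincreasing and $F(q)\ge1/2$,

$$f(t)\le2f(q)\qquad\text{for }t\ge q. \tag{6}$$

Thus conditions (a) and (b) concern points to the left of $q$.

If $a'$ is a multiple of $a$, then (2) follows from positive homogeneity and from $V(a)+V(-a)\ge0$, which holds because $\alpha\le1/2$.

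Otherwise, $(S,Y)=(a^T\xi-q,\ a'^T(\xi-z(a)))$ has a log-concave density whose slice $t=0$ has mean zero. From now on, $f$ denotes the density of $S$. If (2) fails at $a'$, then $\Pr\{Y>0\}<\alpha=\Pr\{S>0\}$. Equivalently,

$$A:=\int_{-\infty}^0f_+\ <\ B:=\int_0^\infty f_-\ \le\alpha .$$

Proposition 1 gives $f_+(t)\ge[f(t)-ef(0)]^+$ for $t<0$. Under (b), this yields $A\ge\alpha$, a contradiction.

Under (a), choose $\tau>0$ with $f(-\tau)\ge\frac{10}3f(0)$. Put $\beta=f_-(-\tau)/f(0)$, so that $\beta\le e$ by Proposition 1. We also have $f_+(0)\ge f(0)/e$ and $f_-(0)\le(1-1/e)f(0)$.

Log-concavity bounds $f_+$ from below on $[-\tau,0]$ by exponential interpolation. It bounds $f$ and $f_-$ from above on $[0,\infty)$ by exponential extrapolation. Hence

$$\frac A{\tau f(0)}\ge\frac{10/3-\beta-1/e}{1+\log(10/3-\beta)},\qquad \frac B{\tau f(0)}\le\min\Big\{\frac1{\log(10/3)},\ \frac{1-1/e}{\log(\beta/(1-1/e))}\Big\},$$

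where the last expression is used only for $\beta\ge1.7$. Both bounds are nonincreasing in $\beta$, the first being a logarithmic mean. Evaluating them at the appropriate endpoints gives the following values.

| Range of $\beta$ | $A/(\tau f(0))\ge$ | $B/(\tau f(0))\le$ |
|---|---|---|
| $[0,1.7]$ | 0.848 | 0.831 |
| $[1.7,2.2]$ | 0.680 | 0.639 |
| $[2.2,2.6]$ | 0.529 | 0.507 |
| $[2.6,e]$ | 0.480 | 0.447 |

In every case $A>B$, a contradiction. This proves Theorem 1.

For Corollary 1, inequality (2) gives $\varphi(x)\ge c(x,\bar z)$ on $\mathbb R^d$, with equality at $\bar x$. This proves part 1 and shows that $\nabla\varphi(\bar x)=\nabla_xc(\bar x,\bar z)$. If $\bar x$ is a KKT point and $x$ is feasible, convexity gives

$$h(x)-h(\bar x)\ge-\mu\nabla_xc(\bar x,\bar z)^T(x-\bar x)\ge-\mu\,[c(x,\bar z)-\varphi(\bar x)]=-\mu\,c(x,\bar z)\ge0.\qquad∎$$

### A.5. Proof of Proposition 2

Suppose that $g(t_2)>g(t_1)$.

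*Step 1: Reduction to a log-affine density.* Translate $y$ so that the slice at $t_1$ has mean zero. Truncate and rescale to $Q=[t_0,t_2]\times[-1,1]$, preserving the strict inequalities. For some $\theta>0$, apply Lemma 1 with

$$\mathcal C=\{\rho\in\mathcal D:\ A(\rho):=3e^{-2}f(t_0)-f(t_1)\ge\theta\},\qquad\Omega(\rho)=g(t_2)-\int y^2\rho(t_1,y)\,dy .$$

For $\rho\in\mathcal C$, some point on $t=t_0$ has $\rho\ge\theta/2$. Log-concavity gives $f(t_2)\le f(t_1)\le1/(t_1-t_0)$. If $\Omega\ge\delta$, the interval $I=\{y:\rho(t_2,y)\ge\delta/16\}$ satisfies

$$\delta\le g(t_2)\le|I|^2f(t_2)+\delta/2 .$$

Thus $|I|$ is bounded below, which proves (i).

The functionals $f(t_0)$ and $g(t_2)$ are upper semicontinuous, so both stay positive in a limit as in (ii). The line $t=t_1$ then meets the interior of the limiting support, and (ii) follows.

For (iii), let $m$ be the mean of the slice at $t_2$, and take

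$$T(r)=\Big(\int(y-m)r(t_2,y)\,dy,\ \ A(r)-A(\rho)\int r\Big).$$

On each piece, the slice at $t_2$ has mean $m$ or vanishes. Hence $g(t_2)$ is additive.

We obtain a log-affine density $e^{-\ell}$ with $f(t_1)<3e^{-2}f(t_0)$ and $g(t_2)>g(t_1)$. Perturb it so that $\partial_y\ell\ne0$, and use $w=\ell$ as the second coordinate. This change of coordinates multiplies $f$ and $g$ by constants.

*Step 2: The log-affine case.* Let the slice at $t$ have midpoint $\mu(t)$ and half-length $v(t)$. Up to constants,

$$f=e^{-\mu}\sinh v,\qquad g=f\,C(v),\qquad C(v)=1-v^2/\sinh^2v .$$

We have $0<C'/C\le2/\sinh v$. The upper bound is equivalent to $v(v\cosh v-\sinh v)\le\sinh^2v-v^2$. This follows by comparing power series, since $2j(2j-2)\le2^{2j-1}$ for $j\ge2$.

The lower endpoint of the slice is convex in $t$, and the upper endpoint is concave. Hence $g$ is continuous on $[t_1,t_2]$ and locally Lipschitz inside. There is therefore $t\in(t_1,t_2)$ at which both endpoints are differentiable and $g'(t)>0$. Since $f'(t)<0$, at this point

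$$v'>0,\qquad\mu'<v'(\coth v+2/\sinh v).$$

The slice at $t_0$ lies between the tangent lines to the two endpoints at $t$. Put $u=v'\cdot(t-t_0)$ and $s=u/\sinh v$. Because $f(t_0)>0$, we have $0<u<v$ and $0<s<1$. Then

$$\log\frac{f(t_0)}{f(t)}<2s+u\coth v+\log\frac{\sinh(v-u)}{\sinh v}=2s-\int_0^u\frac{u-x}{\sinh^2(v-x)}\,dx .$$

Since $\sinh(v-x)\le\sinh v-x$, the right side is at most

$$3s+\log(1-s)\le2-\log3 .$$

This contradicts $f(t)\le f(t_1)<3e^{-2}f(t_0)$. ∎

### A.6. Proof of Theorem 2

The function $V$ is convex on lines through the origin because $\alpha\le1/2$. Let $a_0,a_1\in U$ be linearly independent, and put $Y=(a_1-a_0)^T\xi$ and $S_r=a_0^T\xi+rY$. By Rockafellar and Uryasev (2000),

$$H_\beta(r):=\int_0^\beta\mathrm{VaR}_{1-u}(S_r)\,du=\min_t\{\beta t+E[S_r-t]^+\},$$

and the minimum is attained at $q_\beta=\mathrm{VaR}_{1-\beta}(S_r)$.

Let $f$ and $g$ refer to the pair $(S_r,Y)$. By dominated convergence, $E[S_r-t]^+$ is twice continuously differentiable wherever $t$ is interior to the support of $S_r$. Its second derivatives in $(t,t)$, $(r,t)$, and $(r,r)$ are

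$$f(t),\qquad -f(t)E[Y\mid S_r=t],\qquad f(t)E[Y^2\mid S_r=t].$$

The implicit function theorem gives the known formula $H_\beta''(r)=g(q_\beta)$ (cf. Bertsimas et al. 2004).

Let $0<\beta'<\beta<\alpha$ and $r\in[0,1]$. By (6) and the hypothesis, $f$ attains its maximum at some $t_0<q_\alpha$. Log-concavity gives

$$f(q_\beta)<f(q_\alpha)\le3e^{-2}f(t_0).$$

By Proposition 2, $g(q_{\beta'})\le g(q_\beta)$. Hence $(H_\beta-H_{\beta'})/(\beta-\beta')$ is convex on $[0,1]$. Letting $\beta',\beta\uparrow\alpha$ shows that $\mathrm{VaR}_{1-\alpha}(S_r)$ is convex.

For optimality of the constant, let $\alpha\le4e^{-3}$ and $2\le q<3$. Condition the vector of §2.2 on $E_1+E_2\le q'$, choosing $q'>q$ so that $V(1,1)=q$. For small $r$, this multiplies the distribution function of $(1+r)E_1+(1-r)E_2$ on $(-\infty,q]$ by a constant that does not depend on $r$.

By (3), $V(1+r,1-r)$ still has a strict local maximum at $r=0$. As $r\to0$, the density ratios have upper limit at most $qe^{1-q}$. Now let $q\uparrow3$. ∎

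### A.7. Proofs of Corollaries 2 and 3 and Proposition 3

*Corollary 2.* Fix $a\ne0$, put $\sigma^2=a^T\Sigma a$ and $\tau=s\sigma$, and write $f=e^{-\psi}$ for the density of $a^T\xi$. Up to a constant,

$$f(t)=\int_{a^Ty=0}e^{-W(y+t\Sigma a/\sigma^2)}\,dy .$$

After multiplication by $e^{t^2/(2\tau^2)}$, the integrand is log-convex in $t$. By Hölder's inequality, so is the integral. Thus $\psi$ is convex and differentiable, and

$$\psi(q+u)\le\psi(q)+\psi'(q)u+u^2/(2\tau^2).$$

Define $u_0=1.342\ldots$ by $e^{-u_0^2/2}=3/e^2$, and suppose that $D_\alpha>3/e^2$. Taking $u=-\tau^2\psi'(q)$ gives $\tau|\psi'(q)|<u_0$. With $\Phi$ the standard normal distribution function,

$$\alpha\ge f(q)\int_0^\infty e^{-u_0u/\tau-u^2/(2\tau^2)}du>\tau\sqrt{2\pi}\,(1-\Phi(u_0))\max f .$$

Every density with variance $\sigma^2$ has $\max f\ge1/(\sqrt{12}\,\sigma)$. Hence $\alpha>0.089\sqrt{\pi/6}\,s>s/16$, contrary to assumption.

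Theorem 2 therefore applies with $U=\mathbb R^k$. Being convex and positively homogeneous, $V$ is the support function of a compact convex set $Z$. Since $V$ is at most the support function of $\Xi$, we have $Z\subset\Xi$. Thus $\varphi(x)=\max_{z\in Z}c(x,z)$ is convex on $X$. ∎

*Corollary 3.* If log-concave laws converge weakly to the normal law, their densities converge uniformly (Cule and Samworth 2010, Proposition 2). Their quantiles also converge. The normal law has $D_{0.06}=0.2985\ldots<0.3$, so a suitable $\varepsilon_0$ exists for $\alpha=0.06$. By (6) and unimodality, the density ratio cannot increase when $\alpha$ is reduced further. ∎

*Proposition 3.* With probability at least $1-\delta$, we have $\sup|F_n-F|\le\varepsilon$ (Massart 1990). On this event, acceptance gives $t_4\le q$. It also gives points $t'\in(t_1,t_2)$ and $t''\in(t_3,t_4)$ with $f(t')>0$ and $f(t'')\le0.3f(t')$. By unimodality, $f(q)\le f(t'')\le0.3\max f$.

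Conversely, let $D_\alpha<0.3$. Fix a short interval near the mode and another just to the left of $q$. With $F$ in place of $F_n$ and $\varepsilon=0$, both acceptance inequalities hold strictly. The law of large numbers completes the proof. ∎
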